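\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mm}{\mathfrak{m}}

\title[Gradient inequalities of regularized gap functions]{Gradient inequalities of regularized gap functions for monotone polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotone variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz gradient inequality, Polynomial}

\begin{document}

\begin{abstract}
The {\L}ojasiewicz gradient inequality for a regularized gap function implies a H\"older error bound with the corresponding exponent. We ask whether the converse holds for monotone polynomial variational inequalities. It holds over polyhedra and for convex polynomial programs, and this gives the optimal gradient exponents in both classes. Over a polyhedron the exponent is $1-1/(2d)$ for a map of degree $d$, in every dimension. In general the converse fails by an exponential factor: for a skew-symmetric linear map and two convex quartic constraints in $\R^n$, the gap function can grow quadratically while its gradient exponent is at least $1-2^{1-n}$. In this example the gradient exponent, unlike the error bound, depends on the regularization parameter.
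\end{abstract}

\maketitle

\section{Introduction}

Given a closed convex set $\Omega\subset\R^n$ and a map $F\colon\R^n\to\R^n$, the {\em variational inequality} asks for $x\in\Omega$ with
\begin{equation}\label{VI}
\langle F(x),y-x\rangle\ge0\quad\text{for all}\quad y\in\Omega.\tag{VI}
\end{equation}
Its solution set $S$ is the zero set in $\Omega$ of the {\em regularized gap function} \cite{Fukushima,FP}
$$\psi(x):=\max_{y\in\Omega}\Big\{\langle F(x),x-y\rangle-\frac\rho2\|x-y\|^2\Big\},\qquad\rho>0.$$
Suppose that $F$ is smooth. Write $N(\Omega,x)$ for the normal cone and
$$\mm(x):=\dist\big(0,\nabla\psi(x)+N(\Omega,x)\big)$$
for the slope of $\psi$ on $\Omega$. For $\bar x\in S$ and $\alpha\in(0,1]$, we consider the {\em error bound} and the {\em gradient inequality}
\begin{align}
c\,\dist(x,S)&\le\psi(x)^\alpha,\tag{$\mathrm E_\alpha$}\\
\mm(x)&\ge c\,\psi(x)^{1-\alpha},\tag{$\mathrm G_\alpha$}
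\end{align}
each required for some $c>0$ and all $x\in\Omega\setminus S$ near $\bar x$. The first justifies $\psi$ as a stopping criterion. The second governs the speed of descent methods applied to $\psi$; see \cite{AB,ABS}, and \cite{ZZZ} for a recent study of such methods.

Dinh and Ph\d{a}m \cite{DP} proved $(\mathrm G_\alpha)$ for polynomial data and deduced $(\mathrm E_\alpha)$ from it. Suppose that $\Omega$ is convex, is given by $r$ inequalities and $s$ equations, and satisfies the Mangasarian--Fromovitz condition, and that all degrees are at most $d$. Their exponent is then
\begin{equation}\label{DPexp}
1/\alpha=(d+2)(3d+3)^{2n+2r+2s-1}.
\end{equation}
They do not assume monotonicity, and they point out that $\alpha=1/2$ is known for the error bound when $F$ is strongly monotone. This suggests a question: {\em if $F$ is merely monotone, does $(\mathrm E_\alpha)$ imply $(\mathrm G_\alpha)$?}

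The analogous implication is known for convex functions \cite{BNPS}, for $C^2$ functions when $\alpha=1/2$ \cite{RB}, at isolated minimizers of semialgebraic functions \cite{Pham}, and when the minimizers form an orbit of a symmetry group \cite{JO}. None of these results settles the question. Even for a constant map on a half-line, $\psi$ is neither convex nor $C^2$, and it has stationary points that are not solutions. Moreover, $S$ may have positive dimension and a curved boundary.

We answer the question for monotone polynomial maps and convex polynomial constraints. The answer is yes if $\Omega$ is a polyhedron, or if the skew part of the Jacobian of $F$ is dominated by its symmetric part. As a result, \eqref{DPexp} improves to the optimal value $1/\alpha=2d$ over polyhedra. For convex programs of degree $D$, a recent error bound of Yi, Li and Pong \cite{YLP} then gives the optimal value $1/\alpha=2(D^{\min\{r+1,n\}}-1)$.

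When a skew part meets curved constraints, the answer is no. Two constraints suffice to transfer the singularity of any nonnegative polynomial to the gradient inequality for $\psi$, while $(\mathrm E_{1/2})$ continues to hold. Thus the exponential growth in \eqref{DPexp} cannot be avoided even for linear monotone maps, although the corresponding error bound may have a fixed exponent. For linear maps we determine exactly when this failure is possible.

Section~\ref{S2} collects the tools. Section~\ref{S3} proves the positive results, and Section~\ref{S4} constructs the counterexamples.

\section{Preliminaries}\label{S2}

The letters $c,C$ denote positive constants that may change from line to line, and $DF$ is the Jacobian of $F$. Except in Example~\ref{Ex}, we make the following assumption.
\begin{enumerate}
\item[(A)] $F$ is a polynomial map of degree at most $d\ge1$ that is monotone on $\R^n$, and $\Omega=\{x:g_i(x)\le0,\ i=1,\ldots,r\}$ with convex polynomials $g_i$. Some $\hat x\in\Omega$ satisfies $g_i(\hat x)<0$ whenever $g_i$ is not affine, and $S\ne\emptyset$.
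\end{enumerate}
An affine equation counts as two inequalities. Under (A), the set $S$ is closed and convex, and $N(\Omega,x)$ is generated by the gradients of the constraints active at $x$.

\subsection{The regularized gap function}
For $x\in\Omega$, let $y$ be the projection of $x-F(x)/\rho$ onto $\Omega$, and put
$$e:=x-y,\qquad\nu:=\rho e-F(x)\in N(\Omega,y).$$
The function $\psi$ is $C^1$, and by \cite{Fukushima}
\begin{equation}\label{basic}
\psi(x)=\frac\rho2\|e\|^2-\langle\nu,e\rangle\ge\frac\rho2\|e\|^2,\qquad\nabla\psi(x)=DF(x)^Te-\nu.
\end{equation}
The map $x\mapsto e$ is locally Lipschitz and vanishes on $S$, and $F(y)+\nu=F(y)-F(x)+\rho e$. Hence, on bounded sets,
\begin{equation}\label{res}
\|e\|\le C\,\dist(x,S),\qquad\|F(y)+\nu\|\le C\|e\|.
\end{equation}

\begin{lemma}\label{L21}
Let $\bar x\in S$.
\begin{enumerate}[{\rm(i)}]
\item If $x\in\Omega$ and $v\in F(x)+N(\Omega,x)$, then $\psi(x)\le\|v\|^2/(2\rho)$.
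\item Let $0<\beta\le1$. If $\dist(x,S)\le C\|v\|^\beta$ for all such pairs $(x,v)$ near $(\bar x,0)$, then $(\mathrm E_{\beta/2})$ holds.
\item The validity of $(\mathrm E_\alpha)$ does not depend on $\rho$.
\item $(\mathrm G_\alpha)$ implies $(\mathrm E_\alpha)$. Similarly, if a polynomial $p\ge0$ vanishes only at $0$ and $\|\nabla p(u)\|\ge c\,p(u)^{1-\beta}$ for small $u\ne0$, with $\beta>0$, then $\|u\|\le Cp(u)^\beta$ near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\langle F(x),x-z\rangle\le\langle v,x-z\rangle$ for $z\in\Omega$. For (ii), apply the hypothesis to $(y,F(y)+\nu)$ and use \eqref{basic} and \eqref{res}. For (iii), let $\rho_1\le\rho_2$. Shrinking the maximizer for $\rho_1$ towards $x$ by the factor $\rho_1/\rho_2$ gives $\psi_{\rho_2}\le\psi_{\rho_1}\le(\rho_2/\rho_1)\psi_{\rho_2}$ on $\Omega$. Statement (iv) is the usual consequence of Ekeland's principle; see the proof of \cite[Theorem~4.1]{DP}, or \cite[Facts~2.5 and~2.6]{JO}.
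\end{proof}

\subsection{Semialgebraic geometry and known error bounds}
The functions $\psi$, $\mm$ and $\dist(\cdot,S)$ are semialgebraic. By the curve selection lemma \cite{BCR}, each point in the closure of a semialgebraic set is the value at $t=0$ of an analytic semialgebraic arc that lies in the set for small $t>0$. Along arcs we write
$$h':=t\,\frac{dh}{dt}.$$
If $h$ is analytic at $0$, then $h'=O(\|h\|)$ and $h'\to0$. If $h>0$ is semialgebraic and tends to $0$, its Puiseux expansion gives $h'\ge ch$ for small $t$.

We use three published error bounds.

\begin{theorem}\label{known}
\begin{enumerate}[{\rm(i)}]
\item {\rm\cite{Hoffman}} For polyhedral cones $K_1,K_2$, one has $\dist(\cdot,K_1\cap K_2)\le C(\dist(\cdot,K_1)+\dist(\cdot,K_2))$.
\item {\rm\cite{Robinson}} If $F$ is affine, $\Omega$ is a polyhedron and $S\neq\emptyset$, then $\dist(x,S)\le C\|v\|$ whenever $v\in F(x)+N(\Omega,x)$ is small enough.
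\item {\rm\cite{YLP}} Let $f_1,\ldots,f_m$ be convex polynomials on $\R^n$ of degree at most $D$, and let $Z:=\{f_1\le0,\ldots,f_m\le0\}$. Near each point of $Z$, one has $\dist(x,Z)^{D^{\min\{m,n\}}}\le C\max_i[f_i(x)]_+$.
\end{enumerate}
\end{theorem}

\section{The {\L}ojasiewicz gradient inequality for monotone problems}\label{S3}

We say that $F$ is {\em angle-bounded at $\bar x$} (compare \cite{BH}) if
\begin{equation}\label{angle}
\langle DF(x)p,q\rangle^2\le C\langle DF(x)p,p\rangle\langle DF(x)q,q\rangle
\end{equation}
for all $p,q\in\R^n$ and all $x\in\Omega$ near $\bar x$. Gradients of convex functions satisfy \eqref{angle} with $C=1$. An affine monotone map satisfies it if its matrix $M$ is {\em monotone-plus}, meaning that $\langle Mp,p\rangle=0$ implies $Mp=0$. Indeed, $M^Tp=0$ then follows as well, so the form $\langle Mp,q\rangle$ descends to $\R^n/\ker M$, where it is positive definite.

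\begin{theorem}\label{T31}
Assume {\rm(A)} and let $\bar x\in S$. Suppose that one of the following holds:
\begin{enumerate}[{\rm(a)}]
\item $F$ is angle-bounded at $\bar x$;
\item all the $g_i$ are affine;
\item $\liminf\psi(x)/\dist(x,S)^2>\rho/2$ as $x\to\bar x$ in $\Omega\setminus S$.
\end{enumerate}
Then
\begin{equation}\label{BL}
\psi(x)\le C\,\dist(x,S)\,\mm(x)\quad\text{for all $x\in\Omega$ near $\bar x$}.
\end{equation}
In particular, $(\mathrm E_\alpha)$ and $(\mathrm G_\alpha)$ are equivalent at $\bar x$ for every $\alpha$.
\end{theorem}

With $\|x-\bar x\|$ in place of $\dist(x,S)$, inequality \eqref{BL} is of the classical Bochnak--{\L}ojasiewicz type \cite{BL} and follows by differentiating along an arc, as in \cite{Pham}. The difficulty here is that an arc may move much faster along $S$ than away from it. Case (c) adapts a known argument for weakly convex functions \cite{LDZ} and is included for use in Section~\ref{S4}. For (a) and (b), we proceed in three steps.
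\begin{enumerate}[(1)]
\item Find the invariant directions of a monotone polynomial map, and prove a quasi-triangle inequality for it.
\item Bound the Jacobian of such a map along an analytic arc.
\item Show that $\psi'=o(\psi)$ along any arc on which \eqref{BL} fails, which is impossible.
\end{enumerate}

For a map $G\colon\R^n\to\R^n$, put $\Theta_G(x,y):=\langle G(x)-G(y),x-y\rangle$.

\begin{lemma}\label{L31}
Let $G$ be a polynomial map of degree at most $d$, monotone on $\R^n$, and let
$$V_G:=\{a\in\R^n:\Theta_G(z+a,z)=0\text{ for some }z\}.$$
\begin{enumerate}[{\rm(i)}]
\item $V_G$ is a linear subspace. For $a\in V_G$, the vector $DG(x)a$ does not depend on $x$, and $\Theta_G(x+a,y)=\Theta_G(x,y)$ for all $x,y$.
\item $\Theta_G(x,y)\le C\big(\Theta_G(x,z)+\Theta_G(y,z)\big)$ for all $x,y,z$, with $C$ depending only on $d$.
\item $\Theta_G(x,0)\ge c\,\dist(x,V_G)^{d+1}$ for $\|x\|\le1$.
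\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Theta_G(z+a,z)=0$. We may assume that $z=0$ and $G(0)=0$. The nondecreasing polynomial $s\mapsto\langle G(sa),a\rangle$ vanishes at $0$ and $1$, hence identically. Therefore, for all $x$ and $s$,
$$0\le\Theta_G(sa,x)=-\langle G(sa),x\rangle-s\langle G(x),a\rangle+\langle G(x),x\rangle.$$
If $s\mapsto G(sa)$ had degree at least two, taking for $x$ its leading coefficient and letting $s\to+\infty$ would give a contradiction. So $G(sa)=sb$ for a vector $b\perp a$. The right-hand side above is now affine in $s$, so $\langle b,x\rangle+\langle G(x),a\rangle=0$ for all $x$. It follows that
$$\langle G(x)+sb-G(y),x+sa-y\rangle=\Theta_G(x,y)\ge0$$
for all $x,y,s$. Taking $y=x+sa+\tau\zeta$ with $\zeta$ arbitrary and $\tau\downarrow0$, we obtain $G(x+sa)=G(x)+sb$. Hence $DG(x)a=b$ and $\Theta_G(x+sa,y)=\Theta_G(x,y)$. The last identity also shows that $V_G$ is a subspace.

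(ii) As $H$ ranges over the monotone polynomial maps of $\R^2$ of degree at most $d$, the polynomials $\Theta_H$ form a closed cone in a finite-dimensional space. Let $\mathbf e_1,\mathbf e_2$ be the standard basis. The linear functional $\Theta_H(\mathbf e_1,0)+\Theta_H(\mathbf e_2,0)$ is nonnegative on this cone, and by (i) it vanishes only when $\Theta_H\equiv0$. By compactness, a fixed multiple of it dominates $\Theta_H(\mathbf e_1,\mathbf e_2)$. Apply this to $H(s):=B^TG(z+Bs)$, where $B$ has columns $x-z$ and $y-z$.

(iii) By (i), we may assume that $x=su$, where $u\perp V_G$ is a unit vector and $0<s\le1$. The polynomial $P(\tau):=\Theta_G(\tau u,0)$ has degree at most $d+1$ and is nonnegative and nondecreasing for $\tau\ge0$. The coefficients of $P(s\,\cdot)$ are therefore $O(P(s))$, whence $P(1)\le Cs^{-d-1}P(s)$. By compactness, $P(1)\ge c$ uniformly in $u$.
\end{proof}

\begin{lemma}\label{L32}
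For $G$ as in Lemma~{\rm\ref{L31}} and any analytic arc $x(t)$,
$$\langle DG(x)x',x'\rangle=O\big(\Theta_G(x(t),x(0))\big)\quad\text{as }t\downarrow0.$$
\end{lemma}

\begin{proof}
Let $k\le\infty$ be the order of vanishing of $\Theta_G(x(t),x(0))$. The function $H(t,\tau):=\Theta_G(x(\tau t),x(t))$ is analytic for small $|t|$ and $0<\tau<2$. By Lemma~\ref{L31}(ii), its Taylor coefficients in $t$ of order less than $k$ vanish for every $\tau$. The same is then true of $\partial_\tau^2H(t,1)=2\langle DG(x)x',x'\rangle$.
\end{proof}

We write $\Theta_i:=\Theta_{\nabla g_i}$.

\begin{lemma}\label{L33}
For all $x,y\in\R^n$,
\begin{equation}\label{hess}
\langle\nabla^2g_i(x)(x-y),x-y\rangle\le C\Theta_i(x,y).
\end{equation}
If $y,z\in\Omega$ and $\nu=\sum\lambda_i\nabla g_i(y)$ with $\lambda_i\ge0$ and $\lambda_ig_i(y)=0$, then
\begin{equation}\label{mult}
\langle\nu,y-z\rangle\ge\sum_i\lambda_i\big(c\,\Theta_i(y,z)+|g_i(z)|\big).
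\end{equation}
\end{lemma}

\begin{proof}
Nonnegative polynomials $P$ of bounded degree on $[0,1]$ satisfy $P(1)\le C\int_0^1P$ and $c\int_0^1P\le\int_0^1(1-s)P(s)\,ds$, by equivalence of norms. Apply this to the second derivative of $g_i$ along a segment issuing from $y$. The first inequality gives \eqref{hess}. The second gives $c\,\Theta_i(y,z)\le g_i(z)-g_i(y)+\langle\nabla g_i(y),y-z\rangle$, and hence \eqref{mult}.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{T31}}]
The last assertion follows from \eqref{BL} and Lemma~\ref{L21}(iv), so we prove \eqref{BL}. For $x\in\Omega$, let $z$ be the point of $S$ nearest to $x$, and put $\delta:=\|x-z\|$ and $\epsilon:=\|e\|$. Choose $\xi\in N(\Omega,x)$ such that
$$w:=\nabla\psi(x)+\xi=DF(x)^Te-\nu+\xi$$
has norm $\mm(x)$. Recall that $\epsilon=O(\delta)$.

\smallskip
{\em Case {\rm(c)}.} Since $\langle\xi,x-z\rangle\ge0$, Taylor's formula gives
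\begin{align*}
\langle w,x-z\rangle&\ge\langle e,F(x)-F(z)\rangle+\langle F(x)-\rho e,x-z\rangle-C\delta^3\\
&=\langle F(x),e\rangle+\Theta_F(x,z)+\langle F(z),y-z\rangle-\rho\langle e,x-z\rangle-C\delta^3\\
&\ge\psi(x)+\frac\rho2\epsilon^2-\rho\epsilon\delta-C\delta^3\ \ge\ \psi(x)-\frac\rho2\delta^2-C\delta^3.
\end{align*}
Under (c), this is at least $c\,\psi(x)$ near $\bar x$.

\smallskip
{\em Reduction to an arc.} Suppose that \eqref{BL} fails. Apply curve selection at $(\bar x,0)$ to the set
$$\{(x,\tau)\in\Omega\times(0,\infty):\dist(x,S)\,\mm(x)<\tau\psi(x)\}.$$
We get an analytic semialgebraic arc $x(t)\in\Omega$ with $x(0)=\bar x$, along which $\psi>0$ and $\delta\|w\|=o(\psi)$. All quantities below are evaluated on this arc. As in Fukushima's descent argument \cite{Fukushima}, the three terms on the right of
$$\langle w,e\rangle=\langle DF(x)e,e\rangle+\langle\xi,x-y\rangle+\langle\nu,y-x\rangle$$
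are nonnegative. In particular $\langle\nu,y-x\rangle\le\epsilon\|w\|=o(\psi)$, so $\psi\sim\rho\epsilon^2/2$ by \eqref{basic}. Consequently,
\begin{equation}\label{small}
\|w\|=o(\epsilon^2/\delta),\qquad\langle DF(x)e,e\rangle+\langle\nu,y-x\rangle=o(\epsilon^3/\delta).
\end{equation}
Since $\psi'\ge c\psi$, it suffices to prove that $\psi'=o(\epsilon^2)$.

\smallskip
{\em Case {\rm(a)}.} Write $\nu=\sum\lambda_i\nabla g_i(y)$ as in Lemma~\ref{L33}; no regularity of $\lambda_i$ in $t$ is needed. Testing \eqref{mult} at $\hat x$ shows that $\lambda_i$ is bounded whenever $g_i$ is not affine. Since $x'\to0$, we have
\begin{equation}\label{deriv}
\begin{split}
\psi'&=\langle e,DF(x)x'\rangle-\sum_i\lambda_i\langle\nabla g_i(y),x'\rangle\\
&=\langle e,DF(x)x'\rangle-\sum_i\lambda_i\,(g_i(x))'+\sum_i\lambda_i\langle\nabla^2g_i(x)e,x'\rangle+o(\epsilon^2).
\end{split}
\end{equation}
Testing \eqref{mult} at $x$, and using \eqref{hess} and \eqref{small}, gives
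\begin{equation}\label{ee}
\lambda_i|g_i(x)|+\lambda_i\langle\nabla^2g_i(x)e,e\rangle=o(\epsilon^3/\delta).
\end{equation}
Hence $\lambda_i(g_i(x))'=O(\lambda_i|g_i(x)|)=o(\epsilon^2)$.

Next, for any $z^*\in S$ we have $\langle F(z^*),y-z^*\rangle\ge0$. So \eqref{res} and \eqref{mult} yield
\begin{equation}\label{test}
\begin{split}
\Theta_F(y,z^*)+\sum_i\lambda_i\big(c\,\Theta_i(y,z^*)+|g_i(z^*)|\big)&\le\langle F(y)+\nu,y-z^*\rangle\\
&\le C\epsilon\|y-z^*\|.
\end{split}
\end{equation}
If $g_i$ is negative at some point of $S$, taking that point as $z^*$ gives $\lambda_i=O(\epsilon)$. The corresponding Hessian term in \eqref{deriv} is then $O(\epsilon^2\|x'\|)=o(\epsilon^2)$.

It remains to treat $F$ and the non-affine $g_i$ that vanish on $S$. For $G=F$, and for $G=\nabla g_i$ with such an $i$, we have $\Theta_G(z,\bar x)=0$. For $F$ this holds because $z$ and $\bar x$ both solve \eqref{VI}, and for $g_i$ because it vanishes on the segment $[z,\bar x]$. Lemma~\ref{L31}(i) therefore gives
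$$\Theta_G(x,\bar x)=\Theta_G(x,z)=\Theta_G(y,z)+O(\epsilon\delta).$$
Combining this with Lemma~\ref{L32} and with \eqref{test} for $z^*=z$, we obtain
\begin{equation}\label{xx}
\langle DF(x)x',x'\rangle=O(\epsilon\delta),\qquad\lambda_i\langle\nabla^2g_i(x)x',x'\rangle=O(\epsilon\delta).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{ee} and \eqref{xx},
$$\big(\lambda_i\langle\nabla^2g_i(x)e,x'\rangle\big)^2=o(\epsilon^3/\delta)\,O(\epsilon\delta)=o(\epsilon^4).$$
In the same way, \eqref{angle}, \eqref{small} and \eqref{xx} give $\langle e,DF(x)x'\rangle^2=o(\epsilon^4)$. Thus $\psi'=o(\epsilon^2)$.

\smallskip
{\em Case {\rm(b)}.} Translate so that $\bar x=0$, and put $V:=V_F$ and $M:=DF(0)$. Then $S\subset V$. By Lemma~\ref{L31}(i), $DF(\cdot)a\equiv Ma$ and $F(a)=F(0)+Ma$ for $a\in V$.

For small $t>0$, the polyhedral cones $K_1:=N(\Omega,x)$ and $K_2:=N(\Omega,y)$ do not depend on $t$, by semialgebraicity, and they are contained in $N(\Omega,0)$. Hence $x\perp K_1$ and $y\perp K_2$, so $e$ is orthogonal to $K:=K_1\cap K_2$. Define the subspace
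$$L:=\{\eta\in V:\ \eta\perp K_1+K_2,\ M\eta\in\mathrm{span}\,K\}.$$
For $\eta\in L$, we have $\langle w,\eta\rangle=\langle e,M\eta\rangle+\langle\xi-\nu,\eta\rangle=0$.

We claim that $\dist(x,L)=O(\delta)$. Since $L$ is defined by fixed linear conditions, it is enough to check that $x$ satisfies each of them up to $O(\delta)$. Clearly $\dist(x,V)\le\delta$, and $x$ is orthogonal to $K_1$ and within $\epsilon$ of $K_2^\perp$. For the last condition, note that $-F(x)=\nu+O(\epsilon)$, and that $\xi=\nu+O(\epsilon)$ by \eqref{small}. So $-F(x)$ is within $O(\epsilon)$ of both $K_1$ and $K_2$, and hence of $K$ by Theorem~\ref{known}(i). Letting $t\to0$ shows that $-F(0)\in K$. Finally,
$$Mx=Mz+O(\delta)=F(z)-F(0)+O(\delta)=F(x)-F(0)+O(\delta),$$
which proves the claim.

Let $\pi$ be the orthogonal projection onto $L^\perp$. We have $\langle\xi,x'\rangle=0$, because $\tau\mapsto\langle\xi,x(\tau)\rangle$ is maximal at $\tau=t$. Therefore
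$$\psi'=\langle w,x'\rangle=\langle w,(\pi x)'\rangle=O(\|w\|\,\|\pi x\|)=O(\|w\|\delta)=o(\epsilon^2).\qedhere$$
\end{proof}

We now derive explicit exponents.

\begin{theorem}\label{T32}
Let $\Omega$ be a polyhedron, and let $F$ be a polynomial map of degree at most $d$ that is monotone on $\R^n$. Then $(\mathrm G_\alpha)$ holds at every solution, for every $\rho>0$, with $\alpha=1/(2d)$. For each odd $d$, this exponent is optimal.
\end{theorem}

\begin{proof}
By Theorem~\ref{T31}(b), it suffices to prove $(\mathrm E_{1/(2d)})$. Let $\bar x=0$, let $\pi$ be the orthogonal projection onto $V_F^\perp$, and put
$$\tilde F(x):=F(0)+DF(0)x+\pi x.$$
This affine map is monotone and agrees with $F$ on $V_F$, and $0$ solves the variational inequality for $\tilde F$. Any other solution $z$ satisfies $\|\pi z\|^2\le\Theta_{\tilde F}(z,0)=0$, so it lies in $V_F$. Since also $S\subset V_F$, the two problems have the same solutions.

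Let $v\in F(x)+N(\Omega,x)$ with $(x,v)$ small. Let $z\in S$ be nearest to $x$, and put $\delta:=\|x-z\|$. We have $\|\tilde F(x)-F(x)\|\le C\|\pi x\|$, so Theorem~\ref{known}(ii) gives $\delta\le C(\|v\|+\|\pi x\|)$. By Lemma~\ref{L31},
$$c\|\pi x\|^{d+1}\le\Theta_F(x,0)=\Theta_F(x,z)\le\langle v,x-z\rangle\le\|v\|\delta.$$
These two estimates give $\delta\le C\|v\|^{1/d}$, and Lemma~\ref{L21}(ii) applies. For optimality, take $\Omega=\R$ and $F(x)=x^d$, so that $\psi(x)=x^{2d}/(2\rho)$.
\end{proof}

\begin{theorem}\label{T33}
Assume {\rm(A)} with $F=\nabla f$, where $f$ and the $g_i$ have degree at most $D\ge2$. Put $m:=\min\{r+1,n\}$. Then $(\mathrm G_\alpha)$ holds at every solution, for every $\rho>0$, with
$$\alpha=\frac1{2(D^m-1)}.$$
For even $D$, this exponent is optimal for all $n$ and $r$.
\end{theorem}

\begin{proof}
Let $f^*:=\min_\Omega f$. Apply Theorem~\ref{known}(iii) to $f-f^*,g_1,\ldots,g_r$. For $x\in\Omega$ near a solution and $v\in\nabla f(x)+N(\Omega,x)$, we get
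$$c\,\dist(x,S)^{D^m}\le f(x)-f^*\le\|v\|\,\dist(x,S).$$
Now use Lemma~\ref{L21}(ii) and Theorem~\ref{T31}(a).

For optimality, take $f=x_1^D$ and $g_j=x_{j+1}^D-x_j$ for $j<m$, with any further constraints trivial. Then $S=\{x_1=\cdots=x_m=0\}$. Let $x_j=t^{D^{m-j}}$ for $j\le m$, with the other coordinates zero. Choose the multipliers $\mu_j:=\prod_{i\le j}Dx_i^{D-1}$ for $j<m$. The resulting $v$ has norm $D^mt^{D^m-1}$. By Lemma~\ref{L21}(i), $\psi(x)=O(t^{2(D^m-1)})$, whereas $\dist(x,S)\ge t$. So no larger exponent is possible in $(\mathrm E_\alpha)$, and hence none in $(\mathrm G_\alpha)$.
\end{proof}

\begin{remark}
The gradient of $\psi$ is locally Lipschitz, so the analysis of \cite{AB,ABS} applies to the projected gradient method for $\min_\Omega\psi$, started near a solution with a small fixed step. In the setting of Theorem~\ref{T32}, it gives convergence of the iterates at the rate $O(k^{-1/(2d-2)})$ for $d>1$. The exponent is independent of the dimension and of the number of constraints.
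\end{remark}

\section{Error bounds without the gradient inequality}\label{S4}

In this section we write $x=(x_1,x_2,x_3,u)\in\R^3\times\R^k$ and $n=k+3$. The constructions share one idea. The solution set can always be reached by a short step that decreases $x_1$, and this gives the error bound. On a certain curved edge of $\Omega$, however, $\nabla\psi$ is almost cancelled by a normal vector.

\begin{theorem}\label{T41}
Let $d\ge2$ be even, and let $p\ge0$ be a polynomial on $\R^k$ of degree at most $d$ with $p(0)=0$. Let
$$F(x):=(0,-x_3,x_2,0).$$
There are two convex polynomials $g_1,g_2$ of degree at most $d$, with everywhere linearly independent gradients, such that $0\in S$ and the following hold.
\begin{enumerate}[{\rm(i)}]
\item For every $\rho>0$, there is $c>0$ with $\psi(x)\ge c\,\dist(x,S)^2$ on all of $\Omega$.
\item For all sufficiently small $\rho$, $(\mathrm G_{1/2})$ holds at $0$.
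\item If $\rho>1$ and $(\mathrm G_\alpha)$ holds at $0$, then $\|\nabla p(u)\|\ge c\,p(u)^{1-2\alpha}$ for all small $u$ with $p(u)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q(u):=A(\|u\|^2+\|u\|^d)$. For large $A$, both $q$ and $q+p$ are convex, because $\nabla^2q\succeq A(1+\|u\|^{d-2})I$ and $\|\nabla^2p\|\le C(1+\|u\|^{d-2})$. Put
$$g_1:=x_1+x_2+q(u),\qquad g_2:=g_1+p(u)-x_3.$$
Their gradients are $(1,1,0,\nabla q)$ and $(1,1,-1,\nabla q+\nabla p)$, and (A) holds.

(i) Let $x\in\Omega$ and $v=F(x)+\lambda_1\nabla g_1(x)+\lambda_2\nabla g_2(x)$ with $\lambda_i\ge0$. Then
$$v_1=\lambda_1+\lambda_2,\qquad v_2=v_1-x_3,\qquad v_3=x_2-\lambda_2,$$
so $|x_2|,|x_3|\le2\|v\|$. The point $(x_1-|x_2|-|x_3|,0,0,u)$ lies in $\Omega$ and is a zero of $F$. Hence $\dist(x,S)\le8\|v\|$. Since $F$ is globally Lipschitz, the proof of Lemma~\ref{L21}(ii) applies on all of $\Omega$.

(ii) Decreasing $\rho$ can only increase $\psi$. By (i), condition (c) of Theorem~\ref{T31} therefore holds for small $\rho$.

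(iii) Let $u$ be small with $p(u)>0$. For $\lambda\ge0$, put $U:=u+\lambda\nabla q(u)/\rho$. The function
$$\lambda\mapsto2\lambda+\rho\big(q(U)-q(u)\big)-p(U)$$
equals $-p(u)$ at $\lambda=0$. Its derivative tends to $2$ as $(u,\lambda)\to0$, because $\nabla q(0)=\nabla p(0)=0$. It therefore has a zero $\lambda$ with $\lambda\sim p(u)/2$ as $u\to0$. Fix this $\lambda$ and define $x:=(x_1,x_2,x_3,U)$ by
$$x_3:=p(U),\qquad x_2:=\rho\big(p(U)-p(u)\big),\qquad x_1:=-x_2-q(U).$$
Then $g_1(x)=g_2(x)=0$, and $x\to0$ as $u\to0$. Moreover,
$$x_2=O(\lambda\|\nabla p(u)\|+\lambda^2),\qquad x_3\sim2\lambda.$$

Put $\nu:=\lambda(1,1,0,\nabla q(u))$ and
$$e:=\frac{F(x)+\nu}\rho=\frac1\rho\big(\lambda,\ \lambda-x_3,\ x_2,\ \lambda\nabla q(u)\big),\qquad y:=x-e.$$
The last block of $y$ is $u$, and $y_3=p(u)$. By the choice of $\lambda$,
$$g_2(y)=g_1(y)=q(u)-q(U)-(2\lambda-x_3)/\rho=0.$$
Since $\nu=\lambda\nabla g_1(y)\in N(\Omega,y)$, the point $y$ is the projection of $x-F(x)/\rho$ onto $\Omega$. Thus \eqref{basic} gives
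$$\psi(x)\ge\frac{\lambda^2}{2\rho},\qquad\nabla\psi(x)=(0,x_2/\rho,\mu,0)-\nu,\qquad\mu:=\frac{x_3-\lambda}\rho.$$
As $\rho>1$, we have $0<\mu<\lambda$ for small $u$. So $\xi:=(\lambda-\mu)\nabla g_1(x)+\mu\nabla g_2(x)$ belongs to $N(\Omega,x)$, and
$$\nabla\psi(x)+\xi=\big(0,\ x_2/\rho,\ 0,\ \lambda(\nabla q(U)-\nabla q(u))+\mu\nabla p(U)\big).$$
Hence $\mm(x)=O(\lambda\|\nabla p(u)\|+\lambda^2)$, and $(\mathrm G_\alpha)$ implies
$$\lambda\|\nabla p(u)\|+\lambda^2\ge c\lambda^{2-2\alpha}.$$
The term $\lambda^2$ is negligible, and $\lambda\sim p(u)/2$. This proves (iii).
\end{proof}

We apply the theorem to a standard chain polynomial (compare \cite{Kollar}):
\begin{equation}\label{chain}
p(u):=u_1^d+\sum_{j=1}^{k-1}\big(u_j-u_{j+1}^{d/2}\big)^2.
\end{equation}
It vanishes only at $0$. At $u_j=t^{(d/2)^{k-j}}$ we have $\|u\|\ge t$ and $p(u)=t^{2(d/2)^k}$. Lemma~\ref{L21}(iv) therefore gives the following.

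\begin{corollary}\label{C41}
For every $n\ge4$ and every even $d\ge2$, there is a problem in $\R^n$ with a skew-symmetric linear map and two convex constraints of degree $d$ that has these properties at $0$. The error bound $(\mathrm E_{1/2})$ holds for all $\rho$, and $(\mathrm G_{1/2})$ holds for small $\rho$. For $\rho>1$, the inequality $(\mathrm G_\alpha)$ requires
$$\alpha\le\tfrac14(2/d)^{n-3}.$$
\end{corollary}

For $d=4$ this reads $\alpha\le2^{1-n}$. For $d=2$ it shows that two convex quadratic constraints in $\R^4$ already destroy $(\mathrm G_{1/2})$.

When the error bound is weaker than $(\mathrm E_{1/2})$, decreasing $\rho$ need not help.

\begin{theorem}\label{T42}
Let $k\ge2$, let $d\ge2$ be even, and let $\sigma\ge0$. Take $F(x):=(0,-x_3,x_2+\sigma x_3,0)$ and the constraints
$$g_0:=x_1+x_2,\qquad g_1:=u_1^d-x_3,\qquad g_j:=x_1+x_2+u_j^d-u_{j-1}\quad(2\le j\le k).$$
Then {\rm(A)} holds and $0\in S$. For every $\rho>0$, the error bound $(\mathrm E_{1/(2d)})$ holds at $0$, while $(\mathrm G_\alpha)$ at $0$ requires $\alpha\le1/(2d^{n-3})$.
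\end{theorem}

\begin{proof}
All constraints are strict at $(-1,0,1,0)$. Every point of $\Omega$ with $x_3=u_1=0$ and $x_2\ge0$ is a solution, since there $g_1=0$ and $F=-x_2\nabla g_1$.

Let $x\in\Omega$ and $v=F(x)+\sum\lambda_j\nabla g_j(x)$ with $\lambda_j\ge0$. Then $v_2=v_1-x_3$ and $v_3=x_2+\sigma x_3-\lambda_1$. Hence
$$u_1^d\le x_3\le2\|v\|,\qquad x_2\ge-(1+2\sigma)\|v\|.$$
Replace $x_3$ and $u_1$ by $0$, $x_2$ by $[x_2]_+$, and $x_1$ by $x_1-[-x_2]_+-|u_1|$. The new point is a solution, at distance $O(\|v\|^{1/d})$ from $x$ when $\|v\|\le1$. By Lemma~\ref{L21}(ii), $(\mathrm E_{1/(2d)})$ holds.

Now let $u_j=t^{d^{k-j}}$, $x_3=t^{d^k}$ and $x_1=-x_2=\sigma x_3$. All constraints are active, and $F(x)=(0,-x_3,0,0)$. A translation along $(1,-1,0,0)$ changes no constraint, so
$$e=\frac{x_3}{2\rho}(1,-1,0,0),\qquad\nu=\frac{x_3}2\nabla g_0.$$
By \eqref{basic}, $\psi(x)=x_3^2/(4\rho)$ and $\nabla\psi(x)=(0,0,x_3/(2\rho),0)-\nu$. Choose
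$$\mu_1:=\frac{x_3}{2\rho},\qquad\mu_{j+1}:=d\,u_j^{d-1}\mu_j\quad(1\le j<k),\qquad\mu_0:=\frac{x_3}2-\sum_{j\ge2}\mu_j.$$
These numbers are positive for small $t>0$. All components of $\nabla\psi(x)+\sum\mu_j\nabla g_j(x)$ vanish except the last, which equals $d^kt^{2d^k-1}/(2\rho)$. Since $\psi(x)=t^{2d^k}/(4\rho)$, the inequality $(\mathrm G_\alpha)$ forces $\alpha\le1/(2d^k)$.
\end{proof}

Here there are $n-2$ constraints, so \eqref{DPexp} gives $1/\alpha\le d^{O(n)}$, while Theorem~\ref{T42} gives $1/\alpha\ge2d^{n-3}$. The parameter $\sigma$ allows us to characterize the linear maps for which the two inequalities are always equivalent.

\begin{corollary}\label{C42}
Let $M$ be the matrix of a monotone linear map of $\R^m$. Consider all problems satisfying {\rm(A)} in $\R^m\times\R^l$, $l\ge0$, with $F(z,\tilde z)=(Mz,0)$. Then $(\mathrm E_\alpha)$ implies $(\mathrm G_\alpha)$, for all these problems and all solutions, exponents and parameters $\rho$, if and only if $M$ is monotone-plus.
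\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{T31}(a). If $M$ is not monotone-plus, there are unit vectors $a,b$ and a number $\omega>0$ with $\langle Ma,a\rangle=0$ and $Ma=\omega b$. Then $a\perp b$ and $M^Ta=-\omega b$. For $z=x_2a+x_3b$, we get
$$\langle Mz,a\rangle=-\omega x_3,\qquad\langle Mz,b\rangle=\omega(x_2+\sigma x_3),\qquad\sigma:=\langle Mb,b\rangle/\omega\ge0.$$
Confine $z$ to the plane spanned by $a$ and $b$ using affine equations. Take $\tilde z=(x_1,u)$, and impose the constraints of Theorem~\ref{T42}. On $\Omega$, the functions $\psi$ and $\mm$ are $\omega$ times those of that theorem with the parameter $\rho/\omega$.
\end{proof}

The last example shows that in Theorems~\ref{T31}(b) and~\ref{T32} it is not enough for $F$ to be monotone on $\Omega$.

\begin{example}\label{Ex}
Write $x=(a,b,u)\in\R\times\R\times\R^{n-2}$, and let $p$ be the quartic \eqref{chain} with $d=4$ and $k=n-2\ge1$. Put
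$$f:=(a^4+b^{20})(1+\|x\|^2),\qquad h(b,u):=b^{17}(p(u)-b),\qquad F:=\nabla f+(h,-a\nabla h).$$
The map $F$ has degree $21$. For a coordinate $s$ and an even $m\ge4$, completing the square shows that the Hessian form of $s^m(1+\|x\|^2)$ at $\zeta$ is at least $s^m\big(2\|\zeta\|^2-\frac{4m}{m-1}\langle x,\zeta\rangle^2\big)$. Hence $\nabla^2f\succeq(a^4+b^{20})I$ near $0$. The symmetric part of the Jacobian of $(h,-a\nabla h)$ has norm $|a|\,\|\nabla^2h\|=o(|a||b|^{15})$, and $|a||b|^{15}\le a^4+b^{20}$. So $F$ is monotone on a small cube $\Omega$ centered at $0$.

Near $0$ we have $\psi=\|F\|^2/(2\rho)$. The map $F$ vanishes on $\{a=b=0\}$, and
$$\langle F(x),(a,b,0)\rangle\ge4(a^4+b^{20})-C|a||b|^{17}\ge a^4+b^{20}.$$
Thus $\|F(x)\|\ge c\,\dist(x,S)^{19}$, and $(\mathrm E_{1/38})$ holds.

On the other hand, for $a=0$ we have $\|F\|^2=h^2+b^{38}R(b,u)$ with $R$ a polynomial. For small $u\ne0$, choose $b$ to maximize this expression on $[0,p(u)]$. The maximum has order $p^{36}$ and is attained in the interior. At the point $(0,b,u)$,
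$$\partial_b\psi=0,\qquad\nabla_u\psi=O(p^{35}\|\nabla p\|+p^{38}),\qquad\rho\,\partial_a\psi=2b^{20}h-\langle\nabla_{b,u}f,\nabla h\rangle=O(p^{36}).$$
Therefore $(\mathrm G_\alpha)$ implies $\|\nabla p\|\ge c\,p^{1-36\alpha}$, and so $\alpha\le2^{1-n}/36$, for every $\rho>0$.
\end{example}

\begin{remark}
We do not know whether, under (A), a single constraint can separate $(\mathrm E_\alpha)$ from $(\mathrm G_\alpha)$. The exact worst-case gradient exponent for general monotone problems also remains open, between the lower bound of Theorem~\ref{T42} and the upper bound \eqref{DPexp}.
\end{remark}

\end{document}
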